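\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\cost}{\operatorname{cost}}

\title{Discretization-invariant approximation of nonconvex multiscale energies from polylogarithmically many sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider variational problems on a cube whose energy density depends on a bounded coefficient with Lipschitz constant $1/h$. The density is continuous with standard $p$-growth, $1<p<\infty$, and the problem may be vectorial and nonconvex. No periodicity, ergodicity or separation of scales is assumed. We prove that, for each fixed accuracy $\epsilon$, the minimal energy and an $L^1$ approximation of an almost minimizer can be found from $O((\log 1/h)^\gamma)$ point values of the coefficient, with probability $1-\epsilon$. The sensors form nested random patches drawn independently of the coefficient, and $\gamma$ depends only on $\epsilon$ and the density. It follows that a discretization-invariant BelNet with this many sensors approximates the effective energy operator, in mean over the layout, for every such coefficient. For an explicit density in dimension $d\ge2$, fixed layouts need order $h^{-d}$ sensors, independent uniform sensors need a power of $1/h$, and $\gamma$ must grow at least like $\log(1/\epsilon)$. Our bounds count sensors, not network parameters.
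\end{abstract}

\section{Introduction}

An operator network approximates a map between function spaces from the values of the input at finitely many sensors. In the networks of \cite{chen,lu} the sensors are fixed. BelNet \cite{belnet} lets them change from one input to the next, and Zhang, Leung and Schaeffer \cite{zls} proved that an extension of it is a universal approximator. They tested it on multiscale elliptic equations, where it improves a coarse solution sampled on randomized patches.

The proof in \cite{zls} reconstructs the input on a fine net, and it needs at least as many sensors as the net has points. The estimates for random sensors in \cite{lmk,vidon} also go through a reconstruction of the input. If the input is a coefficient that oscillates at scale $h$, this can require $h^{-d}$ sensors. We ask whether varying layouts allow one to evaluate a multiscale operator without resolving its input.

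We study this question for the integral functionals of the calculus of variations. Let $\Omega=(0,1)^d$, $0<h\le1/4$, $L=\lceil\log_2(1/h)\rceil$, and
\[
V_h=\{\kappa:\overline\Omega\to[1,2]\ :\ \operatorname{Lip}(\kappa)\le 1/h\}.
\]
Let $W:\overline\Omega\times[1,2]\times\R^{m\times d}\to\R$ be a known continuous function with
\begin{equation}\label{growth}
\Lambda^{-1}|F|^p-\Lambda\le W(x,s,F)\le\Lambda(1+|F|^p),\qquad 1<p<\infty .
\end{equation}
We set
\[
\cE_\kappa(u)=\int_\Omega W(x,\kappa(x),\nabla u)\,dx,\qquad
\cE_\kappa^*=\inf_{u\in W_0^{1,p}(\Omega;\R^m)}\cE_\kappa(u).
\]
Boundary data and loads can be absorbed into $W$. The class contains linear diffusion, the $p$-Laplacian, elastic energies with polynomial growth, and multiwell energies. We show that $L^{\gamma}$ random sensors determine $\cE^*_\kappa$ and an almost minimizer to any fixed accuracy, for every $\kappa\in V_h$.

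Multiscale finite elements \cite{houwu} and the localized orthogonal decomposition \cite{lod} read the whole coefficient. The heterogeneous multiscale method \cite{hmm} and the estimators in \cite{mourrat} read only part of it, but they rely on scale separation or stationarity. For scalar linear equations with rough coefficients, \cite{quantum} obtains local solvers whose cost is logarithmic in $1/h$ on a quantum computer. Nonconvex problems offer neither a series expansion of the solution nor uniqueness of minimizers, and even in a periodic medium the cell problem on one period does not give the effective energy \cite{muller}. We know of no earlier sublinear sampling bound for nonconvex energies with unstructured coefficients.

Our proof turns the variational problem into a stochastic control problem in which time is the length scale, so that the horizon is $L$. Generic sampling methods for such problems cost exponentially much in the horizon \cite{kmn}, which here is again a power of $1/h$. For optimal stopping, Chen and Goldberg \cite{cg} showed that a number of nested simulations independent of the horizon suffices. We reach a similar conclusion by a different argument. We restrict the size of the controls by a \emph{clock}, solve the dual of the restricted problem, and enlarge the clock wherever the dual solution fluctuates. Quasiconvexity shows that controls much larger than these fluctuations gain almost nothing. A pigeonhole argument then bounds the number of enlargements independently of $L$.

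Several ingredients are borrowed: Lipschitz truncation at a well-chosen level \cite{af,dms}, randomly shifted grids \cite{arora,ntv}, subadditive cell energies \cite{dmm,as}, dual bounds for control problems \cite{rogers}, mollification of subsolutions \cite{krylov}, and iterated laminates \cite{milton}.

\subsection{Contributions}
\begin{enumerate}
\item Under \eqref{growth}, $L^{\gamma(\epsilon,W)}$ nonadaptive random sensors give $\cE^*_\kappa$ within $\epsilon$, and a function that is $\epsilon$-close in $L^1$ to an $\epsilon$-minimizer, with probability $1-\epsilon$ (Theorem \ref{main}).
\item A BelNet with polylogarithmically many sensors approximates the effective energy on a compact set of strains, in mean over the layout and uniformly over $V_h$ (Theorem \ref{belnet}).
\item For an explicit density in $d\ge2$, accuracy $8^{-r}/20$ requires order $L^r$ nonadaptive sensors. It requires order $h^{-d(1-2^{-r})}$ independent uniform sensors, and order $h^{-d}$ fixed ones (Theorem \ref{lower}).
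\end{enumerate}
Section \ref{prelim} regularizes the density and introduces the random meshes. Section \ref{results} proves the upper bounds, and Section \ref{examples} contains examples and lower bounds.

\section{Preliminary Results and Important Lemmata}\label{prelim}

\begin{definition}
A \emph{scheme with $N$ sensors} draws a random seed whose law does not depend on $\kappa$. The seed determines a layout $\hat y\in\overline\Omega^N$. The output is a measurable function of the seed and of $\kappa(\hat y)=[\kappa(y_1),\dots,\kappa(y_N)]^\intercal$. Expectation over the seed is denoted by $\EE$.
\end{definition}

For a compact set $K_2\subset\R^{m\times d}$, the \emph{effective energy operator} is
\[
G(\kappa)(F)=\inf_{u\in W^{1,p}_0}\int_\Omega W(x,\kappa,F+\nabla u)\,dx,\qquad F\in K_2 .
\]
A BelNet \cite{zls} for this operator has the form
\begin{equation}\label{net}
\mathcal G(\hat y,\kappa(\hat y))(F)=\sum_k\sigma(q^k\cdot F+b_x^k)\,(c^k)^\intercal\sigma\big(A^k\mathcal N(\hat y)\kappa(\hat y)+b^k\big).
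\end{equation}
The sum is finite, and the projection net $\mathcal N$ is a matrix-valued network with one hidden layer. We take $\sigma$ continuous and Tauber--Wiener, so that such networks are dense in the continuous functions on compact sets \cite{chen}.

Adding a constant to $W$ and enlarging $\Lambda$, we assume $W\ge\Lambda^{-1}|F|^p$. Then $0\le\cE^*_\kappa\le\Lambda$. The first lemma is the Lipschitz truncation theorem, combined with the weak-type bound for the maximal function.

\begin{lemma}[\cite{af,dms,dks}]\label{liptrunc}
There is $C=C(d,m)$ with the following property. For $v\in W_0^{1,1}(\Omega;\R^m)$ and $t>0$, there are a Lipschitz function $v_t$ vanishing on $\partial\Omega$ and a set $O_t$ such that $|\nabla v_t|\le Ct$, $\nabla v_t=\nabla v$ a.e.\ outside $O_t$, and
\[
|O_t|\le\frac Ct\int_{\{|\nabla v|>t/2\}}|\nabla v| .
\]
\end{lemma}

\begin{lemma}\label{trunc}
For $\epsilon>0$ there is $M=M(\epsilon,\Lambda,p,d,m)$ with the following property. Let $\widetilde W$ be a continuous density such that $\widetilde W\ge W$ for $|F|\le M$, and $\widetilde W\ge\Lambda^{-1}|F|\min(|F|,M)^{p-1}$ for all $F$. If $v\in W_0^{1,1}$ has $\int\widetilde W(x,\kappa,\nabla v)\le\Lambda+1$, then there is $u$, vanishing within distance $1/M$ of $\partial\Omega$, such that
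\[
|\nabla u|\le M,\qquad \cE_\kappa(u)\le\int_\Omega\widetilde W(x,\kappa,\nabla v)+\epsilon,\qquad\|u-v\|_{L^1}\le\epsilon .
\]
\end{lemma}

\begin{proof}
Let $t$ range over $2^j$ with $j_0\le j<2j_0$, and let $M$ be much larger than $4^{j_0}$. Since $p>1$,
\[
\sum_t t^p|O_t|\le C\int|\nabla v|\min(|\nabla v|,M)^{p-1}\le C,
\]
with $C$ independent of $j_0$ and $M$. Choose $t$ with $t^p|O_t|\le C/j_0$. Then $\cE_\kappa(v_t)\le\int\widetilde W(x,\kappa,\nabla v)+C/j_0$. By Poincar\'e's inequality,
\[
\|v_t-v\|_{L^1}\le Ct|O_t|+C\int_{\{|\nabla v|>t\}}|\nabla v|\le Ct^{1-p}.
\]
Multiply $v_t$ by a cutoff that rises from $0$ to $1$ between the distances $1/M$ and $2/M$ from $\partial\Omega$. The gradient stays below $Ct$, and both the energy and the $L^1$ distance to $v$ change by at most $Ct^p/M$. Now choose $j_0$ large, and then $M$.
\end{proof}

Fix $0<\epsilon\le1/17$ and the corresponding $M$, and put $\lambda=\epsilon/M^2$ and $\mu=2\lambda$. Choose $M'\ge M$ with $\lambda M'\ge\Lambda^{-1}M^{p-1}$. Let $w(x,s,F)\ge0$ be continuous, periodic in each entry of $F$, and equal to $W$ for $|F|\le M'$. Write $\bar w=\max w$ and
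\[
\cE^\lambda_\kappa(v)=\int_\Omega w(x,\kappa,\nabla v)+\lambda|\nabla v|^2,
\]
and define $\cE^\mu_\kappa$ likewise. Lemma \ref{trunc} applies both to $\widetilde W=W$ and to $\widetilde W=w+\lambda|F|^2$.

Let $\operatorname{osc}(z)=\sup_{x,s,F}|w(x,s,F+z)-w(x,s,F)|$. Choose a Fej\'er kernel $\varphi\ge0$ of integral one on the period cell, with $\int\varphi\operatorname{osc}\le\epsilon$. Let $\cT$ be the space of real trigonometric polynomials in $F$ of degree at most that of $\varphi$, with a Euclidean norm $|\cdot|$.

Recall that a continuous $f$ is \emph{quasiconvex} if $f(F)\le\fint_Df(F+\nabla\psi)$ for all $F$ and all Lipschitz $\psi$ vanishing on $\partial D$. The condition does not depend on the bounded open set $D$ \cite{dacorogna}. The set
\[
\cK=\{Y\in\cT:\ 0\le Y\le\bar w,\ \ Y+\mu|\cdot|^2\text{ is quasiconvex}\}
\]
is compact and convex.

\begin{lemma}\label{submart}
Let $(U_t)$ be an adapted $\cT$-valued process with $0\le U_t\le\bar w$. Suppose that each drift $\delta_t=E_tU_{t+1}-U_t$ is a nonnegative function. Then, for bounded stopping times $\theta_0\le\theta_1\le\cdots$,
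\[
E\Big(\sum_t|\delta_t|\Big)^2\le C,\qquad\sum_kE|U_{\theta_{k+1}}-U_{\theta_k}|^2\le C,
\]
where $C$ depends only on $\cT$ and $\bar w$.
\end{lemma}

\begin{proof}
All norms on $\cT$ are equivalent, so $|\delta_t|\le C\int\delta_t(F)\,dF$, the integral being over a period cell. Telescoping gives $E_t\sum_{s\ge t}|\delta_s|\le C$. Hence
\begin{equation}\label{garsia}
E\Big(\sum_t|\delta_t|\Big)^2\le2E\sum_t|\delta_t|\,E_t\sum_{s\ge t}|\delta_s|\le2C^2 .
\end{equation}
The martingale $U_t-\sum_{s<t}\delta_s$ is therefore bounded in $L^2$. Orthogonality of its increments and \eqref{garsia} give the second bound.
\end{proof}

We now define the meshes. The hyperplanes $x_i\in2^{-j}\mathbb Z$ and $x_i-x_{i'}\in2^{-j}\mathbb Z$, $i\ne i'$, cut $\R^d$ into the Kuhn simplices of size $2^{-j}$. These triangulations are nested. Shift all of them by one uniform random vector in $[0,1]^d$. Fix a large integer $n$, and draw an independent uniform $\nu\in\{n,\dots,2n-1\}$. \emph{Level $t$} consists of the simplices of size $\ell_t=2^{-\nu-nt}$. Each has $\beta=2^{nd}$ children of equal volume at level $t+1$.

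The \emph{roots} are the simplices of level $0$ contained in $\overline\Omega$. Let $X_0$ be the space of continuous $\R^m$-valued functions that are affine on each root and vanish outside the roots. Let $\cB_S$ be the space of continuous functions that are supported in $S$ and affine on each child of $S$. These spaces, over all simplices of all levels, are mutually orthogonal for the Dirichlet inner product on the unit torus. Let $\cB$ be their closed span, and let $P$ be the orthogonal projection onto $\cB$.

\begin{lemma}\label{mesh}
Let $u\in H^1_0$ vanish within distance $1/M$ of $\partial\Omega$. If $n$ is large in terms of $M$ and $d$, there is a random $v_0\in X_0$ with
\[
\EE\|\nabla(u-v_0-Pu)\|_{L^2}^2\le C_d\,\frac{\log n}{n}\,\|\nabla u\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
Regard $u$ as periodic. Let $\mathcal I_t$ be nodal interpolation at level $t$, let $\phi_r$ be a smooth mollifier of radius $r$, and put $v_0=\mathcal I_0(\phi_{n\ell_0}*u)$. Since $n\ell_0\le n2^{-n}$, we have $v_0\in X_0$ for large $n$.

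The map $u\mapsto\nabla(u-v_0-Pu)$ is linear, and shifting the mesh conjugates it by a translation. Averaging over the shift therefore removes the cross terms between Fourier modes. It suffices to treat $u=e^{2\pi i\xi\cdot x}/|\xi|$ with $\xi\ne0$. For this $u$ the error is always at most $C$. Except with probability $(4\log_2n+1)/n$, none of the numbers $|\xi|\ell_t$ lies in $[n^{-2},n^2]$. There are then two cases.

If $|\xi|\ell_0<n^{-2}$, then $\|\nabla(u-v_0)\|_{L^\infty}\le C/n$. Since $Pv_0=0$, the error is at most $C/n$.

Otherwise $|\xi|\ell_t>n^2$ and $|\xi|\ell_{t+1}<n^{-2}$ for some $t\ge0$. The decay of $\hat\phi$ gives $\|\nabla v_0\|_{L^\infty}\le C/n$. Let $\chi$ be the minimum of $1$ and $|\xi|$ times the distance to the faces of level $t$. Then $\mathcal I_{t+1}(\chi u)$ belongs to $\cB$ and has gradient at most $C$. It equals $\mathcal I_{t+1}u$ outside a set of measure $C/n^2$. Hence $\|\nabla(u-Pu)\|_{L^2}\le C/n$.
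\end{proof}

\section{Main Results}\label{results}

\subsection{A control problem on the tree of scales}

The simplices of level $L$ inside the roots are called \emph{leaves}. Their size is at most $2^{-n}h$. We take $n$ so large that $w(x,\kappa(x),F)$ varies by at most $\epsilon$ as $x$ ranges over a leaf. One sensor at the barycenter $x_S$ of a leaf $S$ determines the function
\[
g_S(F)=\inf_{\psi\in H_0^1(S)}\fint_S w(x_S,\kappa(x_S),F+\nabla\psi)+\mu|\nabla\psi|^2 .
\]

Fix a root $S_0$. Let $S_0\supset S_1\supset\dots\supset S_L$ be a uniformly random path, and put $g=g_{S_L}$. We write $E$ for expectation over the path, and $E_t$ for conditional expectation given $S_t$. An adapted process is simply a function on the nodes of the tree. For a function on the children of a node, $\|\cdot\|$ denotes the root mean square.

An \emph{action} at $S$ is the gradient $a$ of an element of $\cB_S$. It is a matrix-valued function of mean zero on the children of $S$. A \emph{strategy} assigns an action $a_t$ to each node $S_t$ with $t<L$. Given an initial matrix $z$, put $F_0=z$ and $F_{t+1}=F_t+a_t(S_{t+1})$, and define
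\[
\cost(a)=E\Big[g(F_L)+\mu\sum_{t<L}\|a_t\|^2\Big],\qquad\Phi^+_{S_0}(z)=\min_a\cost(a).
\]
A \emph{certificate} is an adapted $\cK$-valued process $U^*$ such that
\begin{equation}\label{cert}
U^*_t(F)\le E_tU^*_{t+1}(F+a(S_{t+1}))+\mu\|a\|^2
\end{equation}
for all $t<L$, all $F$ and all actions $a$ at $S_t$. Taking the supremum over certificates, define
\[
\Phi^-_{S_0}(z)=\sup_{U^*}\Big\{U_0^*(z)-E\max_F\,(U^*_L-g)(F)\Big\}.
\]
We compare these numbers with the cell energies
\[
\Phi_S(F)=\inf_{\psi\in H^1_0(S)}\fint_Sw(x,\kappa,F+\nabla\psi)+\lambda|\nabla\psi|^2 .
\]

\begin{lemma}\label{compare}
There are numbers $p_S\ge0$ such that, for every root $S$, every $z$ and every $\psi\in\cB$,
\[
\Phi_S^+(z)\le\fint_S\big(w(x,\kappa,z+\nabla\psi)+\mu|\nabla\psi|^2\big)+\epsilon,\qquad
\Phi^-_S(z)\ge\Phi_S(z)-3\epsilon-\bar w\,p_S .
\]
They satisfy $\EE\sum_S|S|p_S\le C/n$, with $C$ independent of $n$, $h$ and $\kappa$.
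\end{lemma}

\begin{proof}
The components of $\psi$ at levels $t<L$ form a strategy. The rest of $\psi$ is admissible in the definition of $g$ on each leaf. Orthogonality gives the first inequality.

For the second, extend $x\mapsto w(x,\kappa(x),\cdot)$ periodically. For a shifted Kuhn simplex $S$ of any dyadic size, put $U_S=\varphi*\Phi_S\in\cT$. Then $0\le U_S\le\bar w$ and $|U_S(F)-\Phi_S(F)|\le\epsilon$. Let $\psi\in H_0^1(S)$ be affine on each simplex $S'$ of a dyadic subdivision of $S$. Gluing almost minimizers on the $S'$, and then convolving with $\varphi$, gives
\begin{equation}\label{glue}
U_S(F)\le\operatorname*{mean}_{S'}U_{S'}(F+\nabla\psi|_{S'})+\lambda\fint_S|\nabla\psi|^2 .
\end{equation}

We claim that there are $j_1$ and $\eta_1>0$, depending only on $\cT,\bar w,\lambda$, with this property: if $|U_{S'}-U_S|\le\eta_1$ for all $S'$ in the $j_1$-th dyadic subdivision of $S$, then $U_S\in\cK$. Otherwise take counterexamples with $j_1\to\infty$ and $\eta_1\to0$. After rescaling and passing to a subsequence, $S$ is fixed and $U_S\to Y$ in $\cT$. Passing to the limit in \eqref{glue} and using the density of piecewise affine functions, we see that $Y+\lambda|\cdot|^2$ is quasiconvex. The function $U_S-Y+\lambda|\cdot|^2$ is eventually convex. Adding the two gives $U_S\in\cK$, a contradiction.

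Call $S$ \emph{bad} if $U_S\notin\cK$. Fix the shift, and let $S^j$ be the simplex of size $2^{-j}$ containing a uniform point of the torus. By \eqref{glue} with $\psi=0$, Lemma \ref{submart} applies to $(U_{S^j})_j$. The claim and Chebyshev's inequality give
\[
\sum_j\operatorname{Prob}(S^j\text{ is bad})\le2^{dj_1}\eta_1^{-2}\sum_jE|U_{S^{j+j_1}}-U_{S^j}|^2\le C .
\]
Badness does not depend on $\nu$, and a given size $2^{-j}$ is one of the $\ell_t$ with probability at most $1/n$. For a root $S$, let $p_S$ be the fraction of $S$ covered by bad simplices of levels $0,\dots,L$. Then $\EE\sum|S|p_S\le C/n$.

Set $U^*_t=U_{S_t}$ if none of $S_0,\dots,S_t$ is bad, and $U_t^*\equiv\bar w$ otherwise. By \eqref{glue}, this is a certificate. It satisfies $U_0^*\ge\Phi_{S_0}-\epsilon$. Moreover $U_L^*-g\le2\epsilon$ on paths without a bad simplex, and $U_L^*-g\le\bar w$ on the others.
\end{proof}

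\subsection{Clocks and their dual problems}

Fix a root, a matrix $z$ and a small $\eta>0$, and drop the root from the notation. Until the end of the proof of Lemma \ref{key}, $C$ depends only on $\cT,\bar w,\mu,\beta$.

Let $U$ be a $\cT$-valued function on the children of a node, with mean $\bar U$. The gain of an action $a$ at $F$ is
\[
\Gamma(U,F,a)=\operatorname*{mean}_{S'}\big[U_{S'}(F)-U_{S'}(F+a(S'))\big].
\]
Write $U=\bar U+(U-\bar U)$. Taylor's formula and the zero mean of $a$ give \eqref{gain1}, and the definition of $\cK$ gives \eqref{gain2}:
\begin{align}
|\Gamma(U,F,a)|+|\nabla_F\Gamma(U,F,a)|&\le C|\bar U|\,\|a\|^2+C\|U-\bar U\|\,\|a\|,\label{gain1}\\
\Gamma(U,F,a)-\mu\|a\|^2&\le C\|U-\bar U\|\,\|a\|\qquad\text{if }\bar U\in\cK.\label{gain2}
\end{align}

\begin{definition}
A \emph{clock of mass $B$} is an adapted process $c_t\ge0$ with $c_L=0$ and $\sum_tc_t\le B$ on every path.
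\end{definition}

Given a clock and $\tau\in(0,1)$, define stopping times by $\theta_0=0$ and
\[
\theta_{k+1}=L\wedge\inf\Big\{t>\theta_k:\ \sum_{s=\theta_k}^tc_s>\tau\Big\},\qquad I_k=\{t:\theta_k\le t<\theta_{k+1}\}.
\]
Each $s<L$ lies in at most two of the intervals $[\theta_k,\theta_{k+1}]$. Hence $\theta_K=L$ for $K=\lfloor2B/\tau\rfloor+1$, which does not depend on $L$. Also,
\begin{equation}\label{dichotomy}
I_k=\{\theta_k\}\ \text{ if }c_{\theta_k}>\tau,\qquad\sum_{t\in I_k}c_t\le\tau\ \text{ otherwise.}
\end{equation}

A tuple $Y=(Y_0,\dots,Y_K)$ is \emph{feasible} if each $Y_k$ is a $\cK$-valued function of $S_{\theta_k}$. For $t\in I_k$, put
\[
U_{t+1}=E_{t+1}Y_{k+1},\qquad e_t=\|U_{t+1}-E_tU_{t+1}\|^2,\qquad
H_t(F)=\max_{\|a\|^2\le c_t}\big[\Gamma(U_{t+1},F,a)-\mu\|a\|^2\big].
\]
Thus $e_t$ measures the fluctuation of $Y$ at $S_t$, and $H_t\ge0$ is the best net gain among the actions that the clock allows. Define the defects
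\[
D_k=\max_F\Big\{Y_k(F)-E_{\theta_k}\Big[Y_{k+1}(F)-\sum_{t\in I_k}H_t(F)\Big]\Big\}\quad(k<K),\qquad D_K=\max_F\,(Y_K-g)(F),
\]
and the concave functional
\[
J(Y)=Y_0(z)-\sum_{k\le K}ED_k-\eta\,E\sum_te_t .
\]
Note that $E\sum_te_t=\sum_{k<K}E|Y_{k+1}-E_{\theta_k}Y_{k+1}|^2$. In the next two lemmata, the choice of $\tau$ is independent of $L$ and $\kappa$.

\begin{lemma}\label{complete}
If $\tau$ is small in terms of $B$ and $\eta$, then the maximum of $J$ over feasible tuples is at least $\Phi^-(z)-C\eta$.
\end{lemma}

\begin{proof}
Let $U^*$ be a certificate, with drifts $\delta_t$. They are nonnegative by \eqref{cert} with $a=0$. Take $Y_k=U^*_{\theta_k}$. Lemma \ref{submart} gives $E\sum e_t\le C$, so it suffices to show that $\sum_{k<K}ED_k\le\eta$.

Put $X_k=\sum_{t\in I_k}\delta_t$ and $A_k=\sum_{t\in I_k}|\delta_t|$. For $t\in I_k$, let
\[
R_{t+1}=U_{t+1}-U^*_{t+1}=E_{t+1}\sum_{s\in I_k,\,s>t}\delta_s,\qquad
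\widetilde R_{t+1}=R_{t+1}-E_tR_{t+1}=(E_{t+1}-E_t)X_k .
\]
By \eqref{cert}, \eqref{gain1} and the linearity of $\Gamma$ in $U$,
\[
H_t(F)\le\delta_t(F)+Cc_t|E_tR_{t+1}|+C\sqrt{c_t}\,\|\widetilde R_{t+1}\| .
\]
Since $E_{\theta_k}X_k=E_{\theta_k}Y_{k+1}-Y_k$, it follows that
\[
ED_k\le C\,E\sum_{t\in I_k}c_t|E_tR_{t+1}|+C\,E\sum_{t\in I_k}\sqrt{c_t}\,\|\widetilde R_{t+1}\| .
\]
If $c_{\theta_k}>\tau$, then $R$ vanishes on $I_k$. By \eqref{dichotomy}, the first expectation is therefore at most $\tau EA_k$. The second equals $E\langle X_k,Z_k\rangle$, where
\[
Z_k=\sum_{t\in I_k}\sqrt{c_t}\;\widetilde R_{t+1}/\|\widetilde R_{t+1}\|\qquad(0/0=0).
\]
This is a martingale sum with square function at most $\sqrt{\beta\tau}$. Burkholder's inequality \cite{burkholder}, which bounds the $L^4$ norm of a martingale by a constant times that of its square function, gives $\|Z_k\|_{L^4}\le C\sqrt\tau$. By H\"older's inequality and Lemma \ref{submart},
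\[
\sum_{k<K}\|X_k\|_{L^{4/3}}\le K^{1/4}\Big(E\sum_kA_k^{4/3}\Big)^{3/4}\le CK^{1/4}.
\]
Hence $\sum_{k<K}ED_k\le C\tau+C(2B\tau+\tau^2)^{1/4}$, which tends to zero with $\tau$.
\end{proof}

From now on $(a_t)$ is a fixed optimal strategy. The zero strategy costs at most $\bar w$, so
\begin{equation}\label{energy}
E\sum_t\|a_t\|^2\le\bar w/\mu .
\end{equation}

\begin{lemma}\label{sound}
If $\tau$ is small in terms of $B$ and $\eta$, then every feasible $Y$ satisfies
\[
J(Y)\le\Phi^+(z)+\eta+E\sum_t\one\{\|a_t\|^2>c_t\}\big(C\|a_t\|\sqrt{e_t}-\eta e_t\big).
\]
\end{lemma}

\begin{proof}
For $t\in I_k$ we have $E_t[Y_{k+1}(F_t)-Y_{k+1}(F_{t+1})]=\Gamma(U_{t+1},F_t,a_t)$. Bound $D_k$ from below by taking $F=F_{\theta_k}$, for each $k\le K$, and telescope. This gives
\[
J(Y)-\cost(a)\le E\sum_k\sum_{t\in I_k}\Big[\Gamma(U_{t+1},F_t,a_t)-\mu\|a_t\|^2-H_t(F_{\theta_k})-\eta e_t\Big].
\]
Since $\cK$ is convex, $E_tU_{t+1}\in\cK$. The terms with $\|a_t\|^2>c_t$ are thus bounded as stated, by \eqref{gain2} and $H_t\ge0$.

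If $\|a_t\|^2\le c_t$, then $a_t$ is admissible in $H_t(F_{\theta_k})$. Put $r_t=|F_t-F_{\theta_k}|$. By \eqref{gain1}, the term is at most
\[
C(c_t+\sqrt{c_te_t})\,r_t-\eta e_t\le Cc_tr_t+C\eta^{-1}c_tr_t^2 .
\]
We have $r_{\theta_k}=0$. Hence \eqref{dichotomy}, Doob's inequality and \eqref{energy} give $E\sum c_tr_t^2\le C\tau$. By Cauchy--Schwarz, $E\sum c_tr_t\le C\sqrt{B\tau}$. For small $\tau$ these terms contribute at most $\eta$.
\end{proof}

\subsection{Sampling with nested patches}

Call a random function on the nodes, or on the leaves, \emph{cheap} if each of its values is determined by the seed and by $g$ on at most $L^{\gamma}$ leaves. Here $\gamma$ must not depend on $L$ or $\kappa$, and the set of leaves may depend only on the node and the seed. The function $g$ is cheap. Since $L\ge2$, cheapness is preserved by any bounded number of the following operations.
\begin{enumerate}
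\item[(i)] Apply a measurable function to the values of finitely many cheap functions at a node, at its ancestors, and at the children of these nodes.
\item[(ii)] Given a cheap function $X$ on the leaves, form at each node the average $\hat E_tX$ over $L^{\gamma'}$ new, independent, uniform leaves below that node.
\end{enumerate}
The random lists in (ii) belong to the seed, so every function is defined on the whole tree. Only the values needed for the output at the root are ever computed.

Suppose that $X$ is bounded by a fixed power of $L$. By the choice of $\gamma'$, the mean square of $\hat E_tX-E_tX$ can be made smaller than any prescribed power of $1/L$. We call such an error \emph{negligible}. The same holds in the supremum norm if $X$ is a periodic function of $F$ whose size and Lipschitz constant are bounded by a power of $L$: apply the scalar estimate on a net of polynomial size. A sum of polynomially many negligible errors is negligible.

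\begin{lemma}\label{solve}
Let $c$ be a cheap clock of mass $B$, where $B$ and $\tau$ are independent of $L$. Then there are a feasible $Y$, a number $\hat J$, and an adapted process $\hat e_t\ge0$, all cheap, such that
\[
\EE[\max J-J(Y)]\le\eta,\qquad\EE|\hat J-J(Y)|\le\eta,\qquad\EE E\sum_t\big(\sqrt{\hat e_t}-\sqrt{e_t}\big)^2\le\eta^2 .
\]
\end{lemma}

\begin{proof}
Let $Y$ be any cheap feasible tuple. Operation (ii) estimates $U_{t+1}$ with negligible error. This gives estimates of $\sqrt{e_t}$ and, by \eqref{gain1}, of $H_t$. A second use of (ii) estimates the expression maximized in $D_k$, uniformly in $F$, and a third estimates $J(Y)$. All errors are negligible. It remains to find a cheap almost maximizer.

Let $z_k$ maximize the estimated expression in $D_k$; it is a function of $S_{\theta_k}$. For $t\in I_k$, let $\alpha_t$ be a maximizing action in the estimate of $H_t(z_k)$. Replace all maxima in the definition of $J$ by evaluations at these choices. The resulting concave quadratic functional $\widetilde J$ satisfies $\widetilde J\ge J$ on all tuples, and $\widetilde J(Y)-J(Y)$ is negligible.

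Use the Hilbert norm $(\sum_kE|Y_k|^2)^{1/2}$, and let $\ev(F)\in\cT$ represent evaluation at $F$. The gradient of $\widetilde J$ at $Y$ has component $\ev(z)-\ev(z_0)$ for $k=0$. For $k\ge1$ its component is
\[
\ev(z_{k-1})-\ev(z_k)+\sum_{t\in I_{k-1}}\big[\ev(z_{k-1}+\alpha_t(S_{t+1}))-\ev(z_{k-1})\big]-2\eta\,(Y_k-E_{\theta_{k-1}}Y_k),
\]
which is a function of $S_{\theta_k}$. Each term of the sum has conditional mean and conditional second moment at most $Cc_t$. The sum therefore has $L^2$ norm at most $C(B+\sqrt B)$.

Replacing $E_{\theta_{k-1}}$ by $\hat E_{\theta_{k-1}}$ gives a cheap vector $\Delta(Y)$. Its norm, and the diameter of the feasible set, are bounded by a constant $C'$ independent of $L$. For all feasible $Y'$,
\[
J(Y')-J(Y)\le\langle\Delta(Y),Y'-Y\rangle+\text{a negligible error independent of }Y'.
\]
Start from $Y^1=0$, and let $Y^{i+1}$ be the projection of $Y^i+i_0^{-1/2}\Delta(Y^i)$ onto the feasible set. This is the pointwise projection onto $\cK$, so it is an operation of type (i). Expanding the squared distances to $Y'$ and telescoping gives
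\[
\frac1{i_0}\sum_{i\le i_0}\langle\Delta(Y^i),Y'-Y^i\rangle\le C'^2i_0^{-1/2}.
\]
Choose $i_0$ so that the right side is at most $\eta/2$. By concavity, the average of $Y^1,\dots,Y^{i_0}$ is the required tuple.
\end{proof}

The next lemma is the key step. The optimal strategy is unknown, so we cannot choose a clock that allows it. We show that most clocks in a sequence of bounded length work nevertheless.

\begin{lemma}\label{key}
There is a cheap number $\hat\Phi(z)$ with
\[
\EE\big(\Phi^-(z)-\hat\Phi(z)\big)_++\EE\big(\hat\Phi(z)-\Phi^+(z)\big)_+\le C\eta .
\]
\end{lemma}

\begin{proof}
We construct cheap clocks $0=c^1\le c^2\le\cdots$ whose masses $B_j$ are independent of $L$. Given $c^j$, choose $\tau_j$ as in Lemmata \ref{complete} and \ref{sound}, and let $K_j$ and $J^j$ be the corresponding $K$ and $J$. Lemma \ref{solve} gives $Y^j$, $\hat J^j$ and $\hat e^j_t$.

Put $Q_j=\sum_te^j_t$ and $\hat Q_j=\sum_t\hat e^j_t$. Since $\cK$ is bounded, $E_t\sum_{s\ge t}e^j_s\le CK_j$. As in \eqref{garsia}, $EQ_j^2\le CK_j^2$. Also $\EE E\hat Q_j\le CK_j$. By the Cauchy--Schwarz and Markov inequalities, there is $B'_j$ independent of $L$ with
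\[
\EE E\big[Q_j\one\{\hat Q_j>B_j'\}\big]\le\eta^2 .
\]
For $t<L$ define
\[
c_t^{j+1}=c^j_t+\eta^{-2}\,\hat e^j_t\,\one\Big\{\sum_{s\le t}\hat e^j_s\le B'_j\Big\}.
\]
This is a cheap clock of mass $B_j+\eta^{-2}B'_j$. Let $\hat\Phi(z)$ be the average of $\hat J^j$ over $j\le\lceil\eta^{-2}\rceil$. The bound on $(\Phi^--\hat\Phi)_+$ follows from Lemmata \ref{complete} and \ref{solve}.

For the other bound, apply Lemma \ref{sound} to $J^j(Y^j)$ and split its sum into two parts. If $\|a_t\|^2>c_t^{j+1}$, then
\[
\sqrt{e^j_t}\le\eta\|a_t\|+\Big|\sqrt{e^j_t}-\sqrt{\hat e^j_t}\Big|+\sqrt{e_t^j}\,\one\{\hat Q_j>B'_j\}.
\]
By Cauchy--Schwarz and \eqref{energy}, the sum of $C\|a_t\|(e^j_t)^{1/2}$ over these $t$ has mean at most $C\eta$.

If $c^j_t<\|a_t\|^2\le c_t^{j+1}$, we use
\[
C\|a_t\|\sqrt{e^j_t}-\eta e^j_t\le C^2\eta^{-1}\|a_t\|^2 .
\]
The clocks increase, so at each node this case occurs for at most one $j$. By \eqref{energy}, its total contribution over all $j$ is at most $C/\eta$. Its contribution to the average is thus at most $C\eta$.
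\end{proof}

\subsection{The approximation theorems}

\begin{theorem}[\textbf{Polylogarithmic sensor bound}]\label{main}
Let $W$ be continuous and satisfy \eqref{growth}, and let $\epsilon\in(0,1)$. There is $\gamma=\gamma(\epsilon,W)$ such that, for every $h\le1/4$, some scheme with at most $L^\gamma$ sensors returns a number $\hat\cE^*$ and a function $\hat u$ with the following property. For every $\kappa\in V_h$, with probability at least $1-\epsilon$,
\[
|\hat\cE^*-\cE^*_\kappa|\le\epsilon,
\]
and there is $u\in W_0^{1,p}$ with $\cE_\kappa(u)\le\cE^*_\kappa+\epsilon$ and $\|u-\hat u\|_{L^1}\le\epsilon$.
\end{theorem}

\begin{proof}
It suffices to prove the statement with $17\epsilon$ in place of $\epsilon$, for the $\epsilon$ fixed in Section \ref{prelim}. We will choose $n$ large and then $\eta$ small, both independently of $h$ and $\kappa$.

\emph{The scheme.} Choose a finite set $\mathcal Z$ such that every $F$ has a point $z(F)\in\mathcal Z$ with $\operatorname{osc}(F-z(F))\le\epsilon$. Draw the mesh, and apply Lemma \ref{key} to each root $S$ and each $z\in\mathcal Z$. The number of roots is independent of $h$, so at most $L^\gamma$ sensors are used. On $X_0$ define
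\[
\hat\cE(v_0)=\sum_S|S|\Big(\hat\Phi_S\big(z(\nabla v_0|_S)\big)+\mu\big|\nabla v_0|_S\big|^2\Big).
\]
Return an $\epsilon$-minimizer $\hat u$ of $\hat\cE$, and $\hat\cE^*=\hat\cE(\hat u)$.

\emph{The good event.} By Lemmata \ref{compare} and \ref{key}, there are $\rho_S\ge0$ with $\EE\sum|S|\rho_S\le C_n|\mathcal Z|\eta$ such that, for all $F$ and all $\psi\in\cB$,
\begin{equation}\label{sandwich}
\Phi_S(F)-4\epsilon-\bar wp_S-\rho_S\le\hat\Phi_S(z(F))\le\fint_S\big(w(x,\kappa,F+\nabla\psi)+\mu|\nabla\psi|^2\big)+2\epsilon+\rho_S .
\end{equation}
Apply Lemma \ref{trunc} with $\widetilde W=W$ to an $\epsilon$-minimizer of $\cE_\kappa$. We obtain $u_*$, independent of the mesh, with $|\nabla u_*|\le M$ and $\cE^\mu_\kappa(u_*)\le\cE^*_\kappa+4\epsilon$. Let $v_0$ be given by Lemma \ref{mesh} for $u_*$. The functional $\cE_\kappa^\mu$ is uniformly continuous on bounded subsets of $H_0^1$, uniformly in $\kappa$. By Markov's inequality, for large $n$ and then small $\eta$, the inequalities
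\[
\cE^\mu_\kappa(v_0+Pu_*)\le\cE^*_\kappa+5\epsilon,\qquad\sum_S|S|(\bar wp_S+\rho_S)\le\epsilon
\]
hold with probability at least $1-\epsilon$. We work on this event.

\emph{Upper bound.} The right side of \eqref{sandwich} with $\psi=Pu_*$ gives $\hat\cE(v_0)\le\cE^*_\kappa+8\epsilon$. Hence $\hat\cE^*\le\cE^*_\kappa+9\epsilon$.

\emph{Lower bound.} On each root $S$, let $\psi$ be an $\epsilon$-minimizer for $\Phi_S(\nabla\hat u|_S)$, and set $\psi=0$ elsewhere. For large $n$, the part of $\Omega$ outside the roots has measure at most $\epsilon/\bar w$. The left side of \eqref{sandwich} gives
\[
\cE^\lambda_\kappa(\hat u+\psi)\le\hat\cE^*+7\epsilon\le\Lambda+1 .
\]
In particular $\lambda\|\nabla\psi\|_{L^2}^2\le\Lambda+1$. Poincar\'e's inequality on the roots then gives $\|\psi\|_{L^1}\le\epsilon$ for large $n$. Lemma \ref{trunc} with $\widetilde W=w+\lambda|F|^2$ yields $u$ with $\|u-\hat u\|_{L^1}\le2\epsilon$ and
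\[
\cE^*_\kappa\le\cE_\kappa(u)\le\hat\cE^*+8\epsilon\le\cE_\kappa^*+17\epsilon .\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{BelNet with unresolved inputs}]\label{belnet}
Let $W$ be as in Theorem \ref{main}, let $K_2$ be compact, and let $\epsilon>0$. There is $\gamma=\gamma(\epsilon,W,K_2)$ such that, for every $h\le1/4$, there are a BelNet \eqref{net} with $N\le L^\gamma$ sensors and a finitely supported law of layouts with
\[
\sup_{\kappa\in V_h}\EE\,\big\|G(\kappa)-\mathcal G(\hat y,\kappa(\hat y))\big\|_{C(K_2)}<\epsilon .
\]
\end{theorem}

\begin{proof}
The densities $W(x,s,F+\cdot)$, $F\in K_2$, satisfy \eqref{growth} with a common constant. By Lemma \ref{trunc}, $G(\kappa)(F)$ is a uniform limit of infima over functions with bounded gradient. It is therefore bounded and uniformly continuous in $(\kappa,F)$, with a modulus independent of $h$. Apply Theorem \ref{main} on a finite net of $K_2$, clip the estimates to the range of $G$, and interpolate by a partition of unity. This gives a scheme with $N\le L^\gamma$ sensors, values in a finite-dimensional subspace of $C(K_2)$, and mean error below $\epsilon/2$.

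Let $\pi$ be a probability measure on the compact set $V_h$. By Fubini's theorem, some layout $\hat y$ and some bounded measurable decoder $\Psi$ have an error function
\[
\kappa\mapsto\|G(\kappa)-\Psi(\kappa(\hat y))\|_{C(K_2)}
\]
with $\pi$-mean below $\epsilon$. By density in $L^1$, we may take $\Psi$ continuous. Consider the convex hull of all error functions of continuous decoders. It meets the open convex set $\{f\in C(V_h):\max f<\epsilon\}$. Otherwise the Hahn--Banach theorem would give a probability measure under which every such error function has mean at least $\epsilon$.

Thus a random choice among finitely many pairs $(\hat y^j,\Psi_j)$ has mean error below $\epsilon$, uniformly in $\kappa$. Averaging decoders that share a layout, we may assume that the layouts are distinct. A projection net can take arbitrary values at finitely many points, so we can arrange that
\[
\mathcal N(\hat y^j)v=(v,\,jv_1)\in\R^{N+1}.
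\]
The images of $[1,2]^N$ under these maps are disjoint compact sets. The $\Psi_j$ define one continuous map from their union to $C(K_2)$. By \cite[Theorem 5]{chen}, the remaining layers of \eqref{net} approximate this map uniformly.
\end{proof}

\begin{remark}
The proof also shows that, for a known input law $\pi$, some fixed layout of polylogarithmic size is accurate on average. That layout depends on $\pi$. Varying the layout is what gives a guarantee for every input.
\end{remark}

\section{Examples and Lower Bounds}\label{examples}

\subsection{Admissible energies}

Boundary values $u_b\in C^1(\overline\Omega)$ are included by passing to $W(x,s,\nabla u_b(x)+F)$. A continuous load $f$ is included by writing $-\int f\cdot u=\int f_1\cdot\partial_1u$, where $f_1$ is a primitive of $f$ in $x_1$. Both changes preserve \eqref{growth}.

For $W=s|F|^p$ with a load, uniform convexity makes almost minimizers close to the unique solution. Theorem \ref{main} then approximates the solution itself in $L^1$. The case $p=2$ is the type of equation used in the multiscale experiments of \cite{zls}. Nonconvex examples are the elastic energy $s\operatorname{dist}^2(F,SO(d))$ and the multiwell energy $\min_j|F-A_j(s)|^2$ with finitely many continuous wells $A_j$. Densities that blow up as $\det F\to0$ are not covered.

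\subsection{A viscoplastic density}

Let $d\ge2$, $m=1$, $W=(s-1)|F|+|F|^2$, and let $K_2$ be the closed unit ball. Call a scheme \emph{$\epsilon$-accurate} if, for every $\kappa\in V_h$, its output is within $\epsilon$ of $G(\kappa)$ in $C(K_2)$ with probability at least $3/4$.

\begin{theorem}\label{lower}
For each integer $r\ge1$ there is $c=c(r,d)>0$ such that, for all small $h$, every $(8^{-r}/20)$-accurate scheme has $N\ge cL^r$ sensors. If its sensors are independent and uniform, then $N\ge ch^{-d(1-2^{-r})}$. If its layout is deterministic, then $N\ge ch^{-d}$.
\end{theorem}

\begin{proof}
\emph{Two random laminates.} Let $R$ be a large even integer, depending on $r$ and $d$. Let $q$ be the largest integer with $R^{2rq+2}\le1/h$, so that $q\ge cL$. For $1\le i\le r$, draw $j_i$ independently and uniformly from $\{(r-i)q+1,\dots,(r-i+1)q\}$. The \emph{cells of stage $i$} are the half-open grid cubes of side $l_i=R^{-2j_i}$. Give each cell an independent uniform sign $\zeta$.

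The two hypotheses are $\omega_r\equiv+1$ and $\omega_r\equiv-1$. Given $\omega_i$, which is constant on each cell of stage $i$, define on such a cell
\[
\omega_{i-1}(x)=\begin{cases}\zeta\,(-1)^{\lfloor Rx_1/l_i\rfloor}&\text{if }\omega_i=+1,\\ \zeta\,(-1)^{\lfloor Rx_2/l_i\rfloor}&\text{if }\omega_i=-1.\end{cases}
\]
Let $\chi$ be the minimum of $1$ and $R^{2rq+2}$ times the distance to the faces of the grid of side $R^{-2rq-1}$. Then $\kappa=1+\chi\one\{\omega_0=-1\}$ belongs to $V_h$, and $\chi=1$ outside a set of measure $O(1/R)$.

\emph{Their energies differ.} Put $f_i=2^{r-i}\one\{\omega_i=\dots=\omega_r\}$ and $s_0=4^{-r}/2$. Let $\mathbf e$ be the first coordinate vector. On a cell of stage $i$, the difference $f_{i-1}-f_i$ is zero or a square wave of mean zero and period $2l_i/R$. It depends on $x_1$ under the first hypothesis and on $x_2$ under the second. Take its primitive in that variable, cut it off within distance $l_i/R$ of the cell boundary, and sum over cells and stages. This gives $\psi\in H_0^1(\Omega)$ such that, up to $O(R^{-1/2})$ in $L^2$,
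\[
f_0\mathbf e=\mathbf e+\nabla\psi\quad\text{if }\omega_r=+1,\qquad
f_0\mathbf e=\mathbf e+(\partial_2\psi,-\partial_1\psi,0,\dots,0)\quad\text{if }\omega_r=-1 .
\]
In the first case $\kappa=1$ where $f_0\ne0$, and this set has measure $2^{-r}$. The competitor $s_0\psi$ gives
\[
G(\kappa)(s_0\mathbf e)\le2^rs_0^2+O(R^{-1/2})=8^{-r}/4+O(R^{-1/2}).
\]
In the second case the rotated gradient is orthogonal to all gradients. For $v\in s_0x_1+H_0^1$ we get
\[
\int(\kappa-1)|\nabla v|\ge2^{-r}\int\chi f_0\,\partial_1v\ge2^{-r}s_0-O(R^{-1/2})\|\nabla v\|_{L^2}.
\]
Hence $G(\kappa)(s_0\mathbf e)\ge8^{-r}/2-O(1/R)$. For large $R$ the two values differ by at least $8^{-r}/5$. An accurate scheme therefore makes the total variation distance between the two laws of its data at least $1/2$.

\emph{Few sensors cannot distinguish them.} Condition on the seed, and let $\Sigma_0$ be the set of sensors in $[0,1)^d$. The other sensors always read $1$. Call a cell of stage $i$ \emph{split} if $\Sigma_{i-1}$ meets at least two of its subcubes of side $l_i/R$. Let $\Sigma_i$ contain one point of $\Sigma_{i-1}$ from each split cell, chosen by a fixed rule.

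In an unsplit cell, $\omega_{i-1}$ takes on $\Sigma_{i-1}$ one common uniform sign, whatever $\omega_i$ is. Given the scales and $\omega_i$, the law of $\omega_{i-1}|_{\Sigma_{i-1}}$ thus depends only on $\omega_i|_{\Sigma_i}$. If $\Sigma_r$ is empty, the two hypotheses give the same law of the data. So $\Sigma_r\neq\emptyset$ with probability at least $1/2$.

Let $n_i(l)$ count the grid cubes of side $l$ that meet $\Sigma_{i-1}$. Then $|\Sigma_i|\le n_i(l_i/R)-n_i(l_i)$. Over the $q$ possible values of $l_i$, these differences sum to at most $|\Sigma_{i-1}|$. The set $\Sigma_{i-1}$ is independent of $l_i$. Hence $|\Sigma_r|$ has mean at most $N/q^r$, and $N\ge q^r/2$.

\emph{Independent sensors.} Take instead $j_i=rq+1-i$, so that $l_r\le Ch$. By induction, a split cell of stage $i$ contains at least $2^i$ sensors. A union bound gives $1/2\le N^{2^r}l_r^{\,d(2^r-1)}$.

\emph{Fixed sensors.} The coefficients $1$ and $\kappa=\min(2,1+\operatorname{dist}(\cdot,\hat y)/h)$ give the same data, and $\kappa=2$ outside a set of measure $CNh^d$. Jensen's and H\"older's inequalities give $G(1)(\mathbf e)=1$ and $G(\kappa)(\mathbf e)\ge2-C(Nh^d)^{1/2}$. Therefore $N\ge ch^{-d}$.
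\end{proof}

\begin{remark}
The condition $p>1$ cannot be dropped. For $m=1$ and $W=s|F|$ we have $G(2)(\mathbf e)=2$. Lower the coefficient to $1$ on $k$ equally spaced slabs of width $O(h)$ normal to $\mathbf e$. A staircase function that rises only in these slabs, corrected near the boundary, has energy at most $1+C/k$. If the slabs are shifted at random, $N$ sensors meet them with probability $O(kNh)$. Fixing a large $k$ shows that a small constant accuracy requires $N\ge c/h$.
\end{remark}

\section{Conclusion}

For continuous energy densities with standard $p$-growth, $1<p<\infty$, the macroscopic behavior of a medium in $V_h$ is determined to any fixed accuracy by polylogarithmically many point values. Neither convexity of the energy nor structure of the medium is needed. A discretization-invariant network can use such layouts, while fixed layouts and independent uniform sensors require a power of $1/h$ in the worst case.

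The exponent produced by our proof is very large and not explicit, and Theorem \ref{lower} only forces it to be at least $\log_8(1/\epsilon)-O(1)$. Its true order remains open. We have also not bounded the number of parameters or of training samples of the BelNet in Theorem \ref{belnet}.

\end{document}
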